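\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Equilibria of Variety-Seeking Jump Games with Many Agents\\ on Planar and Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a variety-seeking jump game, agents of several types live on the nodes of a connected graph, and an agent moves to an empty node if this increases the number of other types among its neighbors. Narayanan, Opatrny, Tummala and Voudouris conjectured that a pure Nash equilibrium always exists. We prove this conjecture for all planar graphs, and more generally for every subgraph-closed class with strongly sublinear separators, provided that the number of agents exceeds a (large) constant that depends only on the class. The number of types, their sizes, the number of empty nodes and the degrees are unrestricted, and an equilibrium can be computed in polynomial time. We also show that, on these classes and on graphs of bounded degree, the price of stability for the number of colorful edges tends to $1$ as the share of the largest type tends to $0$.
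\end{abstract}

\section{Introduction}
In the model of \citet{Schelling}, a city is a graph, its residents belong to different types, and a resident who is dissatisfied with its neighbors may move to a vacant location. When the residents maximize a utility function, the model becomes a game. The first question about such a game is whether it has an {\em equilibrium}, that is, an assignment in which nobody wants to move. For agents who prefer their own type the answer can be negative, even on a tree \citep{Agarwal}.

\citet{NOTV} introduced {\em variety-seeking} jump games, in which an agent counts the types other than its own that appear in its neighborhood. They showed that improving jumps converge if there are two types, if there is one empty node, if the maximum degree is $2$, or if the graph is $3$-regular and has two empty nodes. They also constructed equilibria on trees, on $2\times m$ cylinders, and on tori under mild size conditions. They conjectured that an equilibrium always exists.

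Improving jumps cannot be expected to settle the conjecture, since they can cycle already with three types on a planar $3$-regular graph \citep{NOTV}. The reason is that the benefit of an edge need not be mutual: an agent may depend on a neighbor to whom it contributes nothing. The known constructions, in turn, rely on the exact shape of the graph. This leaves the question open for planar graphs, which are the most natural model of a city.

\subsection{Our Contribution}
Our main result (Theorem~\ref{thm:main}) is that the conjecture holds for all sufficiently large populations on planar graphs and on many other graphs. Let $\mathcal C$ be any class of graphs that is closed under subgraphs and has strongly sublinear separators. We show that there is a constant $n_0$ such that every game with $n\ge n_0$ agents on a connected graph of $\mathcal C$ has an equilibrium, and that one can be found in polynomial time. This applies to planar graphs \citep{LT}, to graphs that exclude a fixed minor \citep{AST}, and to subgraphs of grids of any fixed dimension \citep{MTTV}. The constant $n_0$ does not depend on the number of types, their sizes, the number of empty nodes or the maximum degree.

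The proof combines two existence theorems, each of which applies to more graphs. Let $r$ be the size of a largest type.
\begin{itemize}
\item On {\em any} connected graph, an equilibrium exists if some set of $n$ nodes has at most $r^2/(12n)$ nodes with a neighbor outside the set (Theorem~\ref{thm:large}). Here the largest type is used to shield the others from the empty nodes.
\item On $a$-sparse graphs, an equilibrium exists if $r\le n/(10^9a^7)$ (Theorem~\ref{thm:small}). The sparsity condition is defined in Section~\ref{sec:prelim}. It holds with constant $a$ for the classes above and for all graphs of bounded degree, including expanders.
\end{itemize}
The second theorem is the technical core. We occupy a densest set of $n$ nodes and try to distribute the types so that no agent loses utility to a repetition. This can be impossible when some node is adjacent to almost every agent, as the other agents of its type must be placed somewhere. We show that the extremality of a densest set always leaves a way to accommodate these agents after a few changes.

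Under the assumptions of the second theorem, the same construction bounds the price of stability for colorful edges by $1+O(a^3r/n)$ (Theorem~\ref{thm:pos}).

We do not settle the conjecture in full. Our constants are not optimized and $n_0$ is very large, so the results are asymptotic and do not replace the earlier constructions for small populations.

\subsection{Related Work}
Strategic versions of Schelling's model with similarity-seeking agents were studied by \citet{Chauhan} and \citet{Agarwal}, and deciding whether an equilibrium exists is NP-hard in that setting \citep{Kreisel}. Jump games in which agents value other types include the single-peaked games of \citet{Friedrich} and the diversity-seeking games of \citet{NSV}. The variety utility was first considered for swap games by \citet{LNO}. \citet{Bohm} use the number of distinct labels as a preference in a housing model where agents are matched to disjoint houses.

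The closest work is that of \citet{NOTV}. Shielding the empty nodes with one type is their property $(\mathrm P_0)$, and we also use their argument for convergence with two types. When all agents have different types, the number of edges between occupied nodes is a potential; see \citet{Deligkas} for this argument with general monotone utilities. Lemma~\ref{lem:color} is a variant, for prescribed class sizes, of the equitable coloring theorem of \citet{KNP}, and its exchange step goes back to \citet{SS}. Lemma~\ref{lem:sep} is a standard recursive use of separators in the style of \citet{LT}.

\section{Preliminaries}\label{sec:prelim}
A game consists of $n$ agents, partitioned into $k\ge2$ {\em types}, and a connected simple graph $G=(V,E)$ with $|V|>n$. We write $r$ for the size of a largest type. An {\em assignment} places the agents on distinct nodes, and the other nodes are {\em empty}. The {\em utility} $u(v)$ of the agent at $v$ is the number of types other than its own on the neighbors of $v$. An edge is {\em colorful} if it joins agents of different types.

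The {\em type-count} $\tau(d)$ of an empty node $d$ is the number of types on its neighbors. The {\em offer} of $d$ to an agent of type $T$ is the number of these types that differ from $T$. It is exactly the utility that the agent gets by jumping to $d$, and it is at most $\tau(d)$. An assignment is an {\em equilibrium} if no agent has an offer larger than its utility.

For $X\subseteq V$, let $e(X)$ be the number of edges inside $X$. For any $v\in V$, let $\deg_X(v)$ be the number of neighbors of $v$ in $X$. The {\em boundary} $\partial X$ is the set of nodes of $X$ that have a neighbor outside $X$.

For an integer $a\ge1$, we call $G$ {\em $a$-sparse} if $|E(H)|\le a|V(H)|$ for every simple graph $H$ such that $G$ contains, as a subgraph, either $H$ or the graph obtained by subdividing every edge of $H$ once. Planar graphs are $3$-sparse, and graphs of maximum degree $\Delta$ are $\lceil\Delta/2\rceil$-sparse.

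A {\em balanced separator} of a graph with $m$ nodes is a pair $(X,Y)$ of sets that cover its nodes, such that $X\setminus Y$ and $Y\setminus X$ have at most $2m/3$ nodes each and no edge joins them. Its {\em order} is $|X\cap Y|$. A class has {\em strongly sublinear separators} if there are $c\ge1$ and $0<\beta<1$ such that each of its graphs with $m$ nodes has a balanced separator of order at most $cm^\beta$. We use one external result.

\begin{theorem}[\citealp{DN}]\label{thm:DN}
Let $\mathcal C$ be a subgraph-closed class with strongly sublinear separators. There are constants $a$, $c$ and $\beta<1$ such that every graph in $\mathcal C$ is $a$-sparse, and a balanced separator of order at most $cm^\beta$ of any $m$-node graph in $\mathcal C$ can be found in polynomial time.
\end{theorem}

Indeed, Theorem~3 of that paper (arXiv version) shows that $\mathcal C$ has polynomial expansion. In particular, minors of depth $1$ have bounded density, which gives $a$. The algorithm is their Corollary~2, which builds on \citet{PRS}.

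\section{Existence of Equilibria}
We first treat games with a large type, then games in which all types are small, and finally combine the two.

\subsection{Games with a Large Type}

\begin{theorem}\label{thm:large}
If $G$ has a set $S$ of $n$ nodes with $|\partial S|\le r^2/(12n)$, then there is an equilibrium. Given $S$, it can be computed in polynomial time.
\end{theorem}

\begin{proof}
Call a largest type red, and let $p=|\partial S|\le r/12$. Since $G$ is connected, $G[S]$ has a spanning forest whose roots are exactly the nodes of $\partial S$. We extract disjoint {\em stars} from this forest. While some unused node has depth at least $2$, take a deepest one and form a star from its parent (the center) and all unused children of that parent (the leaves). The parent is unused, because all children of a used node are used. Let $\sigma$ be the number of stars. No root is in a star, and every other node outside the stars is a child of a root.

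Call an assignment to $S$ {\em shielded} if all roots are red, and the center of each star is either red or of a type different from those of all its leaves. A shielded assignment is an equilibrium: empty nodes are adjacent only to red agents, and every non-red agent has utility at least $1$.

\medskip\noindent
{\bf Case 1: $\sigma\le r-p$.} Put red agents on all roots and centers, and fill the rest of $S$ arbitrarily. This assignment is shielded.

\medskip\noindent
{\bf Case 2: every non-red type has at most $\sigma$ agents.} Put red agents on the roots. List the remaining nodes of $S$ as follows: those outside the stars, then the leaves star by star, and then the centers in the same order of stars. Fill the list with the remaining agents, one type after another. The part of the list from a leaf of star $i$ to its center contains a leaf of each of the stars $i,\dots,\sigma$ and the centers of the stars $1,\dots,i$. It thus has at least $\sigma+1$ nodes, so its two ends can have the same type only if they are red. The assignment is shielded.

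\medskip\noindent
{\bf Case 3: $\sigma>r-p$, and some non-red type, say blue, has more than $\sigma$ agents.} Then $r/2<\sigma<r$. Let $z$ be the number of agents that are neither red nor blue.

Suppose first that $z\ge r/6$. Let $j=\sigma-(r-p)<p$. The $j$ smallest stars have at most $jn/\sigma\le2pn/r\le r/6$ leaves in total. Give these stars blue centers, and leaves that are neither red nor blue. Put the red agents on the roots and the other centers, and fill the rest of $S$ arbitrarily. This assignment is shielded.

Suppose now that $z<r/6$, so that $z<\sigma/3$. Choose $z$ stars whose centers have the same depth modulo $3$, and put the $z$ agents on these centers. For each chosen center, make its parent red and one of its leaves blue. These requirements concern different depths modulo $3$, so they are consistent, and they use at most $z$ agents of each of the two types. Fill the rest of $S$ with the remaining red and blue agents. The chosen centers are not in $\partial S$, so they have no empty neighbors.

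Now let red and blue agents make improving jumps. As long as no chosen center has an empty neighbor, all offers to these agents are at most $1$, so only agents of utility $0$ jump. Such an agent is not adjacent to a chosen center, and hence the neighborhoods of the chosen centers never change. Each jump increases the number of colorful edges, so the process stops after at most $|E|$ jumps. At that point no red or blue agent wants to move. The other agents have utility at least $2$, while all type-counts are at most $2$.
\end{proof}

\subsection{Games with Small Types}
We begin with a coloring lemma. A graph is {\em $D$-degenerate} if each of its subgraphs has a node of degree at most $D$.

\begin{lemma}\label{lem:color}
Let $H$ be a $D$-degenerate graph, $D\ge1$, with $m$ nodes and maximum degree at most $m/8$. Suppose that some colors have positive integer quotas that sum to $m$, each at most $r<m/(32D)$. Then a proper coloring of $H$ that meets all quotas exactly can be found in polynomial time.
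\end{lemma}

\begin{proof}
Call a node {\em high} if its degree exceeds $8D$, and {\em low} otherwise. The degrees sum to at most $2Dm$, so fewer than $m/4$ nodes are high. We first color the high nodes, in an order in which each has at most $D$ earlier neighbors. The {\em load} of a color is the total degree of the high nodes that have it. For the next node, we exclude the colors of its earlier neighbors, the at most $16D$ colors of load above $m/8$, and the colors whose quota is used up. The excluded colors have total quota at most $17Dr+m/4<m$, so some color is available. All loads remain at most $m/4$.

Color the low nodes arbitrarily subject to the quotas. If there is a monochromatic edge, it has a low endpoint $v$, say of color $j$. At most $m/4+8Dr$ nodes have a neighbor of color $j$, and at most $8Dr$ nodes have a color that appears on a neighbor of $v$. Since $m/2+16Dr<m$, some low node $w$ has neither property. In particular, $w$ is distinct from $v$ and not adjacent to it. After we exchange the colors of $v$ and $w$, neither is on a monochromatic edge. So the number of such edges decreases, and we repeat until none is left.
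\end{proof}

For the rest of this subsection, $G$ is $a$-sparse and
\begin{equation}\label{eq:n}
n\ge10^9a^7r.
\end{equation}
Let $F$ be the maximum of $e(X)$ over all sets of $n$ nodes, and call a set of $n$ nodes {\em densest} if it attains $F$. Fix a densest set $S$. Let $h$ be the least integer such that at least $n/(50a)$ nodes $v\in S$ have $\deg_S(v)\le h$. In any set $X$, at least half of the nodes have $\deg_X(v)\le4a$, and so $h\le4a$. We will use three consequences of maximality.
\begin{description}
\item[(D1)] If $X$ is densest, $v\in X$ and $d\notin X$, then $\deg_{X\setminus\{v\}}(d)\le\deg_X(v)$. Hence agents of pairwise distinct types on $X$ are in equilibrium.
\item[(D2)] If $X$ is densest and at least $h+2$ of its nodes have $\deg_X(v)\le h$, then $\deg_X(d)\le h$ for all $d\notin X$.
\item[(D3)] If $|X|=n-1$ and $e(X)\ge F-h+1$, then $\deg_X(d)\le h-1$ for all $d\notin X$.
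\end{description}
For (D1), exchange $v$ for $d$. For (D2), if $d$ had $h+1$ neighbors in $X$, then a node of degree at most $h$ outside these $h+1$ would contradict (D1). For (D3), add $d$ to $X$. By (D2), every node outside $S$ has at most $h$ neighbors in $S$, and connectivity gives $h\ge1$.

A node $v\in S$ is a {\em hub} if $\deg_S(v)>n/(200a)$. There are fewer than $400a^2$ hubs. We choose $400a^2+1$ types, including a largest one, and call them and their agents {\em special}. This is possible since $k\ge n/r$. The number $s$ of special agents is at most $401a^2r$.

We place the special agents first and use placeholders for everybody else. A {\em draft} on a set $X$ puts either a special agent or a {\em blank} on each node of $X$. Every blank counts as a type of its own, and utilities, type-counts and offers are defined accordingly. A draft is {\em stable} if no occupant has an offer larger than its utility. It is {\em complete} if $|X|=n$ and all special agents are placed. Note that replacing a blank by a special agent does not increase any type-count or the offer to any given type.

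For each $v\in X$, a {\em witness set} $W(v)$ consists of $v$ and $\min\{u(v),h\}$ of its neighbors, chosen so that all types on $W(v)$ are distinct. The next lemma shows that it suffices to find a suitable draft.

\begin{lemma}\label{lem:complete}
Consider a complete stable draft in which every type-count is at most $h$ and every blank has at most $n/(100a)$ occupied neighbors. The blanks can be replaced by the non-special agents so as to obtain an equilibrium in which adjacent non-special agents have different types.
\end{lemma}

\begin{proof}
Fix witness sets, and let $U$ be the set of nodes with blanks, so $|U|=n-s\ge n/2$. Define a graph $H$ on $U$ by joining two nodes if they are adjacent in $G$ or lie in a common witness set. Its maximum degree is at most $(h+1)n/(100a)\le n/20\le|U|/8$.

To bound the degeneracy of $H$, let $U'\subseteq U$. Go through the occupied nodes $v\notin U'$ in any order. Whenever $W(v)$ contains a pair of nodes of $U'$ that has not yet been selected, let $v$ select one such pair. The selected pairs form a simple graph on $U'$ whose subdivision is a subgraph of $G$, so at most $a|U'|$ nodes make a selection. Every edge of $H[U']$ is an edge of $G[U']$, or lies in the witness set of a node of $U'$ or of a node that made a selection. Hence
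\[
|E(H[U'])|\le a|U'|+(a+1)\binom{h+1}{2}|U'|\le21a^3|U'|,
\]
and $H$ is $42a^3$-degenerate.

By \eqref{eq:n} and Lemma~\ref{lem:color}, the non-special agents can be placed on $U$ so that their types color $H$ properly. The types on every witness set remain distinct, so the agent at $v$ has utility at least $\min\{u(v),h\}$, where $u$ refers to the draft. The replacement only merges types, so no offer to the occupant of $v$ increases. In the draft, these offers were at most $\min\{u(v),h\}$.
\end{proof}

We will need to make many small changes that do not interfere with each other.

\begin{lemma}\label{lem:space}
For each node $v$ of a set $X$, let $Q(v)$ consist of $v$ and at most $4a+2$ of its neighbors in $X$. Let $\mathcal P$ be a family of disjoint subsets of $X$, each consisting of one or two nodes of degree at most $4a$ in $X$. Then we can select at least $|\mathcal P|/(70a^2)$ members of $\mathcal P$ so that no $Q(v)$ meets two of them.
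\end{lemma}

\begin{proof}
A member meets at most $2(4a+1)$ sets $Q(v)$, and each of these meets at most $4a+3$ members. Since $2(4a+1)(4a+3)\le70a^2$, a greedy selection works.
\end{proof}

If almost every occupant can afford to lose one unit of utility, then the unplaced special agents are easy to insert.

\begin{lemma}\label{lem:insert}
Consider a stable draft on $n$ nodes in which every type-count is at most $h-1$, and at most $n/(40a)$ occupants have utility below $h$. By replacing some blanks, it can be turned into a complete stable draft.
\end{lemma}

\begin{proof}
Fix witness sets, and call an occupant {\em fragile} if its utility is below $h$. The witness sets of the fragile occupants cover at most $n/10$ nodes. So at least $n/2-n/10-s\ge n/4$ blanks lie outside these sets and have at most $4a$ occupied neighbors. By Lemma~\ref{lem:space}, we can select at least $n/(280a^2)\ge s$ of them with no two in a common witness set. Put the unplaced special agents on selected nodes.

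The witness set of a fragile occupant is unchanged, so its utility does not decrease, and its offers do not increase. Every other witness set had $h+1$ distinct types and still has at least $h$. Its owner therefore has utility at least $h-1$, which no offer exceeds.
\end{proof}

We now come to the main step. If $S$ does not have this spare unit of utility, we show that either a nearby draft has it, or there is a large reserve of nodes that can be vacated without harming anybody.

\begin{lemma}\label{lem:draft}
If $r\ge2$, there is a complete stable draft on a set $X$ such that every type-count is at most $h$, every hub holds a special agent, $|X\setminus S|\le2s+2$, and $e(X)\ge F-h$.
\end{lemma}

\begin{proof}
The {\em plain draft} on a set that contains all hubs puts special agents of pairwise distinct types on the hubs, and blanks elsewhere. In it, the utility of each occupant equals its degree.

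If every node outside $S$ has at most $h-1$ neighbors in $S$, take the plain draft on $S$. It is stable by (D1), and fewer than $n/(50a)$ occupants have utility below $h$. So Lemma~\ref{lem:insert} finishes the proof.

Otherwise, add to $S$ a node with exactly $h$ neighbors in $S$, and call the result $S^+$. Then $|S^+|=n+1$ and $e(S^+)=F+h$. By the definition of $F$, every node of $S^+$ has degree at least $h$ in $S^+$. Call the node {\em tight} if equality holds. There are at least $n/(50a)-h\ge n/(60a)$ tight nodes, and none is a hub. Call $Z\subseteq S^+$ {\em removable} if $G[S^+\setminus Z]$ has minimum degree at least $h$.

\medskip\noindent
{\bf Reserves.} Suppose we have at least $n/(2400a^2)$ disjoint removable sets, each consisting of one or two tight nodes. Let $Q(v)$ consist of $v$ and $\min\{\deg_{S^+}(v),h+2\}$ of its neighbors in $S^+$. By Lemma~\ref{lem:space} and \eqref{eq:n}, we can select at least
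\[
\frac{n}{168000\,a^4}\ \ge\ 10a(s+1)
\]
of these sets so that no $Q(v)$ meets two of them. We call the selected family a {\em reserve}, and write $B$ for the set of nodes of $S^+$ outside its members.

No edge joins two members, because $Q(v)$ contains all neighbors in $S^+$ of a tight node $v$. Moreover, $G[B]$ has minimum degree at least $h$. Indeed, if $v\in B$ has degree at least $h+2$ in $S^+$, then at most two of its $h+2$ neighbors in $Q(v)$ are outside $B$. Otherwise $v$ is adjacent to at most one member, and that member is removable.

In Cases 1 and 2(c) below, we start from the plain draft on $S^+$, vacate members of a reserve, and fill empty nodes. We call the nodes that we fill {\em new}. A member is {\em clean} if it has never been vacated and is not adjacent to a new node. We never change $B$, and we vacate or overwrite only clean members. This guarantees the following.
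\begin{description}
\item[(R)] The occupants of $B$, and the original blanks still on the reserve, have utility at least $h$. The utility at a new node never decreases. Each node of a clean member has exactly $h$ occupied neighbors.
\end{description}

Let $M$ be a maximal matching in the graph induced by the tight nodes.

\medskip\noindent
{\bf Case 1: $|M|\le n/(1200a^2)$.} A tight node with a tight neighbor is matched or adjacent to a matched node. There are at most $2|M|(h+1)\le n/(120a)$ such nodes. So at least $n/(120a)$ tight nodes have no tight neighbor, and each of them is removable. Form a reserve of single nodes and vacate one of them. The occupied set is now densest.

While some empty node offers at least $h$ to an unplaced special agent, place the agent there and then vacate a clean node. Such a step adds at least $h$ edges and removes exactly $h$, so the occupied set remains densest. As long as $h+2$ clean nodes remain, (D2) shows that every empty node has at most $h$ occupied neighbors. Thus each step uses up at most $h+1\le5a$ clean nodes. There are at most $s$ steps, so at least $s+h+2$ clean nodes remain throughout.

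When no further step is possible, let every unplaced special agent replace the blank on a clean node. Its $h$ neighbors lie in $B$ and have distinct types, so its utility is at least $h-1$. Since the process had stopped, all offers to it are at most $h-1$. Every other occupant has utility at least $h$ by (R), and all type-counts are at most $h$. So the draft is complete and stable.

\medskip\noindent
{\bf Case 2: $|M|>n/(1200a^2)$.} Every pair $P\in M$ satisfies
\[
|S^+\setminus P|=n-1\qquad\text{and}\qquad e(S^+\setminus P)=F+h-(2h-1)=F-h+1.
\]
A node $d\notin S^+$ has at most $h+1$ neighbors in $S^+$, so some $P\in M$ contains none of them. By (D3), $\deg_{S^+}(d)\le h-1$. Call $d$ {\em critical} if equality holds.

\medskip\noindent
{\bf Case 2(a): there is no critical node.} Take $\{v,w\}\in M$. We claim that $h\ge2$. If there is a node outside $S^+$, this holds because its degree in $S^+$ is at most $h-2$. If there is none, then $h=1$ would make $\{v,w\}$ a component of $G$. So $w$ has a neighbor $y\ne v$ in $S^+$.

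Occupy $X=S^+\setminus\{w\}$. Put two agents of the largest special type on $v$ and $y$. Put agents of pairwise distinct other special types on the remaining hubs, and blanks elsewhere. Then $\tau(w)=h-1$, and all other type-counts are at most $h-2$. Only one type is repeated, so $u(x)\ge\deg_X(x)-1$ for all $x\in X$.

An occupant that is not adjacent to $w$ has utility at least $h-1$. A neighbor of $w$ has utility at least $h-2$, and $w$ offers it only $h-2$, since its own type is counted in $\tau(w)$. So the draft is stable. An occupant that is adjacent to neither $v$ nor $w$ has utility at least $h$. This leaves at most $2h$ exceptions, and Lemma~\ref{lem:insert} applies.

\medskip\noindent
{\bf Case 2(b): there is a critical node $d$, but no two critical nodes are adjacent.} Take $P\in M$ containing no neighbor of $d$, and let $X=(S^+\setminus P)\cup\{d\}$. This set is densest, so its plain draft is stable by (D1). Every node outside $X$ has at most $h-1$ neighbors in $X$. Indeed, the nodes of $P$ and the other critical nodes have at most $h-1$ neighbors in $S^+\setminus P$ and are not adjacent to $d$, while the remaining nodes have at most $h-2$ neighbors in $S^+$. Only $d$ and the neighbors of $P$ can have utility below $h$, and Lemma~\ref{lem:insert} applies.

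\medskip\noindent
{\bf Case 2(c): there are adjacent critical nodes $d_1$ and $d_2$.} We first find a reserve of pairs. Let $Y$ be the set of nodes of $S^+$ that are adjacent to $d_1$ or $d_2$ and have degree at most $h+1$ in $S^+$. Together with its neighbors in $S^+$, the set $Y$ has at most $2h(h+2)$ nodes. So at least $n/(2400a^2)$ pairs $P\in M$ avoid all these nodes.

Each such $P$ is removable. Otherwise some $v\in S^+\setminus P$ has at most $h-1$ neighbors in $S^+\setminus P$. Then $v$ is adjacent to $P$, so $v\notin Y$, and $\deg_{S^+}(v)\le h+1$. Hence no node of $P\cup\{v\}$ is adjacent to $d_1$ or $d_2$. Replacing $P\cup\{v\}$ by $\{d_1,d_2\}$ in $S^+$ gives a set of $n$ nodes with at least
\[
(F-h+1)-(h-1)+(2h-1)=F+1
\]
edges, which is impossible.

Form a reserve of such pairs and vacate one of them. We maintain a draft on $n-1$ nodes, with at least $F-h+1$ edges, in which every occupant has utility at least $h$. By (D3), every empty node then has at most $h-1$ occupied neighbors. While there is an unplaced special agent $i$, place it on an empty node $d$ with the best offer to $i$. There are two possibilities.
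\begin{itemize}
\item All type-counts are still at most $h-1$. Agent $i$ does not want to jump, by the choice of $d$, and every other occupant has utility at least $h$. We have a stable draft on $n$ nodes, and Lemma~\ref{lem:insert} finishes the construction.
\item Some empty node $d'$ now has type-count $h$. Then $d'$ is adjacent to $d$, and it already had $h-1$ types other than that of $i$ in its neighborhood. So it offered $h-1$ to $i$, and $d$ offered at least as much. Put a blank on $d'$. Both new occupants now have utility at least $h$, and at least $2h-1$ edges have been added. Vacate a clean pair, which removes $2h-1$ edges. By (R), the invariant is restored.
\end{itemize}
Each step uses up at most $2h-1<8a$ clean pairs, so the reserve suffices. If all special agents get placed through the second possibility, put one last blank on an empty node of maximum type-count. This blank does not want to jump. All other occupants have utility at least $h$ and all type-counts are at most $h$, so the draft is complete and stable.

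\medskip
In every case the hubs keep their special agents, at most $2s+1$ nodes outside $S^+$ are occupied, and the final set has at least $F-h+1$ edges. This proves the remaining claims.
\end{proof}

\begin{theorem}\label{thm:small}
If $G$ is $a$-sparse and every type has at most $n/(10^9a^7)$ agents, then there is an equilibrium. Given $a$, it can be computed in polynomial time.
\end{theorem}

\begin{proof}
If $r=1$, any assignment to $S$ is an equilibrium by (D1). Otherwise, take the draft of Lemma~\ref{lem:draft}. A blank is either on a node of $S$ that is not a hub, or on a node outside $S$, which has at most $h$ neighbors in $S$. It therefore has at most $n/(200a)+2s+2\le n/(100a)$ occupied neighbors, and Lemma~\ref{lem:complete} gives an equilibrium.

The algorithm does not need to find a densest set. It starts with any set $S$ of $n$ nodes and runs the construction with $F=e(S)$. Every appeal to maximality above is of the form ``otherwise the following set of $n$ nodes has more than $F$ edges'', for an explicit set. So the construction either succeeds or produces a set with more edges, from which we restart. There are at most $an$ restarts, and each run takes polynomial time.
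\end{proof}

\subsection{Graphs with Small Separators}
To apply Theorem~\ref{thm:large}, we need a set of exactly $n$ nodes whose boundary is small in terms of $n$, however large the graph is.

\begin{lemma}\label{lem:sep}
Let $\mathcal C$, $c$ and $\beta$ be as in Theorem~\ref{thm:DN}. There is a constant $c'$ such that, for every $G\in\mathcal C$ and $n\le|V|$, a set $S$ of $n$ nodes with $|\partial S|\le c'n^\beta$ can be found in polynomial time.
\end{lemma}

\begin{proof}
We may assume that $\beta>0$. By increasing $c'$, we may also assume that $cm^\beta\le m/6$ for all $m\ge n$. Start with $A=V$, whose boundary is empty. While $|A|\ge3n$, find a balanced separator $(X,Y)$ of $G[A]$ of order at most $c|A|^\beta$. Both $X$ and $Y$ have between $|A|/3$ and $5|A|/6$ nodes. Moreover,
\[
|\partial X|+|\partial Y|\le|\partial A|+2c|A|^\beta\qquad\text{and}\qquad|X|+|Y|\ge|A|.
\]
So we can replace $A$ by $X$ or $Y$ while increasing $|\partial A|/|A|$ by at most $2c|A|^{\beta-1}$. The sizes decrease geometrically, so these increments sum to $O(n^{\beta-1})$. We end with $n\le|A|<3n$ and $|\partial A|=O(n^\beta)$.

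Next, order $A$ recursively. Take such a separator $(X,Y)$ of $G[A]$, and list $X\cap Y$, then $X\setminus Y$ in recursive order, and then $Y\setminus X$ in recursive order. In any prefix of the list, the number of nodes with a neighbor in the rest of $A$ is at most
\[
\sum_{j\ge0}c\bigl((2/3)^j|A|\bigr)^\beta=O(n^\beta),
\]
as only one separator at each depth of the recursion contributes. Let $S$ be the prefix of length $n$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a subgraph-closed class with strongly sublinear separators, such as the planar graphs or the graphs that exclude a fixed minor. There is a constant $n_0=n_0(\mathcal C)$ such that every variety-seeking jump game with $n\ge n_0$ agents on a connected graph of $\mathcal C$ has an equilibrium, and one can be computed in polynomial time.
\end{theorem}

\begin{proof}
Take $a$ and $\beta$ from Theorem~\ref{thm:DN} and $c'$ from Lemma~\ref{lem:sep}, and let $\varepsilon=1/(10^9a^7)$. Choose $n_0$ so that $c'n^\beta\le\varepsilon^2n/12$ for all $n\ge n_0$. If $r\le\varepsilon n$, apply Theorem~\ref{thm:small}. Otherwise, Lemma~\ref{lem:sep} gives a set $S$ of $n$ nodes with $|\partial S|\le\varepsilon^2n/12\le r^2/(12n)$, and Theorem~\ref{thm:large} applies.
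\end{proof}

\section{Quality of Equilibria}
The {\em price of stability} of a game with respect to colorful edges is the maximum number of such edges in any assignment, divided by the maximum in any equilibrium. \citet{NOTV} gave games in which it approaches $3/2$. Their graphs are sparse, but all except three of the agents have the same type. On sparse graphs, the loss vanishes when all types are small.

\begin{theorem}\label{thm:pos}
If $G$ is $a$-sparse and $r\le n/(10^9a^7)$, then the price of stability with respect to colorful edges is at most $1+1000a^3r/n$.
\end{theorem}

\begin{proof}
No assignment has more than $F$ colorful edges, and $F\ge n-1$ because $G$ is connected. If $r=1$, a densest set gives an optimal equilibrium. Otherwise, consider the equilibrium obtained from a densest set through Lemmas~\ref{lem:draft} and~\ref{lem:complete}. Its occupied nodes span at least $F-4a$ edges. An edge among them that is not colorful joins two special agents, and there are at most $as\le401a^3r$ such edges. So the equilibrium has at least $F-405a^3r$ colorful edges. By \eqref{eq:n},
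\[
\frac{F}{F-405a^3r}\le\Bigl(1-\frac{405a^3r}{n-1}\Bigr)^{-1}\le1+\frac{1000a^3r}{n}.\qedhere
\]
\end{proof}

\section{Conclusion and Open Problems}
We have shown that every sufficiently large variety-seeking population has an efficiently computable equilibrium on a connected planar graph, whatever its division into types. The same holds in every subgraph-closed class with strongly sublinear separators.

The conjecture of \citet{NOTV} remains open for general graphs, and for planar graphs with fewer than $n_0$ agents. Our theorems restrict where a counterexample can be found. On an $a$-sparse graph, some type must contain more than a $1/(10^9a^7)$ fraction of the agents, and every set of $n$ nodes must have a boundary of size $\Omega(n/a^{14})$. Expanders of bounded degree with a constant number of types are therefore the natural next case. It would also be interesting to know whether the price of stability is bounded by an absolute constant whenever an equilibrium exists.

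\end{document}
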